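# NECESSARY AND SUFFICIENT CONDITIONS FOR DISTRIBUTION-FREE DISCRIMINATION BY MAJORITY VOTE IN CLOSED SHRINKING WINDOWS

Claude

*Autonomous unpublished manuscript*

Let $X$ take values in a complete separable metric space, and estimate its binary label by a majority vote among the $N$ observations in a window $S_n(X)$. The windows are nonrandom, contain their centers, have closed graphs and shrink uniformly. They need not be balls or be symmetric. We prove a dichotomy. Either the probability of error is within $o(1)$ of that of $N$ independent voters placed at $X$, for every distribution, or the windows contain an explicit configuration, a *claw tree*, and noiseless problems have upper limits of error arbitrarily close to 1. This yields necessary and sufficient conditions for universal consistency. Taking balls as windows, we characterize the complete separable metric spaces in which Lebesgue's differentiation theorem holds in measure for every probability measure. The conjectured condition, $\sigma$-finite de Groot dimension, turns out not to be necessary. The main tool is a sharp weak type inequality for windows of arbitrary shape.

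**0. Introduction.** Let $(\Omega,\rho)$ be a complete separable metric space, and let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\Omega\times\{0,1\}$. Write $\mu$ for the law of $X$, $\eta(x)=P(Y=1\mid X=x)$, and $R^*=E\min\{\eta(X),1-\eta(X)\}$ for the Bayes error.

A local vote selects $N$ of the $X_i$ without looking at their labels, and returns their majority label $\hat Y$. The voter with the smallest index decides a tie, and an empty vote returns 0. Put $L_n=P(\hat Y\ne Y)$. Let $t_j(x)$ be the error probability of such a vote when its $j$ labels and $Y$ are independent Bernoulli variables with mean $\eta(x)$.

Devroye (1981) proved in $R^d$ that

$$L_n-Et_N(X)\to0, \tag{1}$$

provided that $1\le N\le k$ for a fixed $k$, the voters approach $X$, and Stone's (1977) inequality

$$E\Big\{N^{-1}\sum\nolimits_{\text{voters}}g(X_i)\Big\}\le c\,Eg(X),\qquad 0\le g\le1, \tag{2}$$

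holds. Hence the $k$-nearest neighbor estimate has limiting error $Et_k(X)$ for all distributions. He showed that the worst ratio of this limit to $R^*$ is $1+(0.3399\ldots+o(1))/\sqrt k$. For the *sphere estimate*, which polls a ball of radius $h_n$, he obtained (1) for radii of order $n^{-1/d}$ and square integrable densities. Relation (1) is what carries such bounds from ideal voters over to an actual estimate. We ask exactly when it holds for all distributions.

For nearest neighbors in a metric, the geometry behind universal consistency is now known. By Preiss (1983), Assouad and Quentin de Gromard (2006), Cérou and Guyader (2006) and Pestov (2025), the necessary and sufficient condition is $\sigma$-finite Nagata dimension.

Less is known for fixed windows. The sphere estimate is universally consistent in $R^d$ if $h_n\to0$ and $nh_n^d\to\infty$ (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980), and it can fail in function spaces (Abraham, Biau and Cadre, 2006). It depends on the convergence *in measure* of ball averages. For that, $\sigma$-finite de Groot dimension is sufficient (Assouad and Quentin de Gromard, 2006; see also Aldaz, 2019). Kumari and Pestov (2024) conjectured that this dimension condition, convergence in measure for all measures, and universal consistency of nearest neighbors are equivalent. Pestov (2025) separated the last property from the first two.

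We treat all nonrandom windows that contain their centers, have closed graphs and shrink uniformly. Theorem 1 shows that a single geometric configuration is the only obstruction to (1). Theorem 2 characterizes universal consistency and shows that it always comes with exponential tail bounds. Theorem 3 identifies the spaces in which ball averages converge in measure, and Theorem 4 disproves the remaining equivalence in the conjecture. Section 3 gives applications, including a criterion for nearest neighbors under continuous, uniformly local dissimilarities that may be asymmetric.

Inequality (2) is not available at this level of generality: it fails for some universally consistent estimates (Remark 3). The usual greedy covering arguments also break down, because they use the symmetry of the distance. We replace them by a fixed point argument.

**1. Definitions and lemmas.** A *window map* assigns to every $x\in\Omega$ a set $S(x)$ containing $x$, in such a way that the graph $\{(x,y):y\in S(x)\}$ is Borel. We consider sequences of window maps $S_n$ for which

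$$\text{every graph is closed,}\qquad \delta_n=\sup\{\rho(x,y):y\in S_n(x)\}\to0. \tag{3}$$

The *window estimate* polls the $X_i$ that lie in $S_n(X)$. The sphere estimate uses the closed balls $S_n(x)=B(x,h_n)$, with $0<h_n\to0$. Let $T_nf(x)$ be the $\mu$-average of $f$ over $S_n(x)$, or 0 if this window has measure zero.

Points $x_1,\dots,x_m$ are the *petals* of a *claw* with *hub* $y$ if

$$y\in S(x_i)\ \text{ for all } i,\qquad x_l\notin S(x_i)\ \text{ for } l\ne i.$$

Thus the hub votes for every petal, while no petal votes for another. For a Borel set $A$, let $\kappa(A)$ be the supremum of those $m\ge1$ for which there is a $y$ such that the claws in $A^m$ with hub $y$ have positive $\mu^m$-measure. Put $\kappa(A)=0$ if there is no such $m$. A subset of a claw is a claw, so $\kappa(A\cup A')\le\kappa(A)+\kappa(A')$. We write $\kappa_n$ when $S=S_n$.

A *word* of length $j\ge0$ is a sequence $s=(s_1,\dots,s_j)$ of integers with $1\le s_i\le4^i$. A *claw tree* consists of times $n_1<n_2<\cdots$ and, for each word $s$, a nonempty closed set $F_s$ and a point $y_s$. For every $j\ge1$, every word $s$ of length $j-1$ and every $i\le4^j$, we require:

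- (T1) $F_{si}\subset F_s$ and $\operatorname{diam}F_{si}\le2^{-j}$.
- (T2) $y_s\in S_{n_j}(x)$ for all $x\in F_{si}$.
- (T3) For $x\in F_{si}$, the window $S_{n_j}(x)$ meets no $F_u$ with $u$ of length $j$ and $u\ne si$.

This definition involves no measure. Sets of the same level are disjoint, by (T3). By completeness, every infinite word determines one point. These points form a Cantor set $C$, in which each $C\cap F_s$ is nonempty and relatively open.

LEMMA 1. *Let $(a_{ij})$ be an $m\times m$ zero-one matrix with ones on the diagonal. Call a set of indices independent if $a_{ij}=0$ for all distinct $i,j$ in it. There are weights $\lambda_i\ge0$ such that*

(i) *$\sum_i\lambda_ia_{ij}\ge1$ for every $j$;*

(ii) *$\sum_{i\in Q}\lambda_i\le2\kappa$ whenever the independent subsets of $Q$ have at most $\kappa$ elements.*

PROOF. By Brouwer's theorem, the equations

$$\lambda_j=\Big(1-\sum\nolimits_{i\ne j}\lambda_ia_{ij}\Big)^+,\qquad 1\le j\le m,$$

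have a solution in $[0,1]^m$. It satisfies (i), with equality whenever $\lambda_j>0$.

For (ii), remove from $Q$ the indices of weight zero. Put $b_{ij}=\max(a_{ij},a_{ji})$, $d_j=\sum_{i\in Q}\lambda_ib_{ij}$ and $\Lambda=\sum_{j\in Q}\lambda_j$. Attach to each $j\in Q$ an independent exponential variable of rate $\lambda_j$. Retain $j$ if its variable is the smallest among those $i\in Q$ with $b_{ij}=1$. The retained indices form an independent set, and its expected size is $\sum_{j\in Q}\lambda_j/d_j$. This sum is therefore at most $\kappa$. By the Cauchy–Schwarz inequality and the equality case of (i),

$$\Lambda^2\le\kappa\sum_{j\in Q}\lambda_jd_j\le2\kappa\sum_{j\in Q}\lambda_j\sum_{i\in Q}\lambda_ia_{ij}\le2\kappa\Lambda.\qquad\square$$

The fixed point equations are those of the public goods game of Bramoullé and Kranton (2007), and the first inequality in the last display is due to Motzkin and Straus (1965). Harutyunyan, Le, Newman and Thomassé (2018) bounded the total weight needed for (i) by twice the independence number. We need one system of weights that satisfies the bound on all subsets at once.

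LEMMA 2. *For any window map $S$, finite Borel measure $\nu$, Borel set $A$ with $\kappa(A)<\infty$, and $t>0$,*

$$\mu\{x\in A:\nu(S(x))>t\mu(S(x))\}\le 2\kappa(A)\,\nu(\Omega)/t. \tag{4}$$

PROOF. Call the set on the left $E$. Draw $x_1,\dots,x_m$ independently from $\mu$, with empirical measure $\mu_m$, and put

$$I=\{i:x_i\in E,\ \nu(S(x_i))>t\mu_m(S(x_i))\}.$$

Apply Lemma 1 on $I$, with $a_{ij}=1$ if $x_j\in S(x_i)$. By Fubini's theorem, almost surely $\nu$-almost no $y$ is the hub of a claw with $\kappa(A)+1$ petals among the $x_i$, $i\in I$. Hence $\sum_{i\in I}\lambda_i1_{S(x_i)}\le2\kappa(A)$ almost everywhere $(\nu)$. It follows that

$$\frac{|I|}{m}\le\sum_{i\in I}\lambda_i\mu_m(S(x_i))\le\frac1t\sum_{i\in I}\lambda_i\nu(S(x_i))\le\frac{2\kappa(A)\nu(\Omega)}t.$$

The left side has expectation $P(1\in I)$, which tends to $\mu(E)$ by the law of large numbers. $\square$

The constant in (4) is best possible for every value of $\kappa$. Let $\mu$ be uniform on $\kappa$ disjoint regular tournaments with $m$ vertices each. Let $S(x)$ consist of $x$, its out-neighbors, and one additional point that carries the unit mass $\nu$. The left side of (4) equals 1 for all $t<2\kappa m/(m+1)$.

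The next lemma replaces Devroye's coupling estimate by one that does not grow with $N$.

LEMMA 3. *For any local vote, let $\Delta$ be the average of $|\eta(X_i)-\eta(X)|$ over the voters, with $\Delta=0$ if $N=0$. Then*

$$|L_n-Et_N(X)|\le2\sqrt{E\Delta}.$$

PROOF. Condition on $X,X_1,\dots,X_n$, and put $b=|1-2\eta(X)|$. Let $q$ be the probability that the vote returns 1, and let $q'$ be this probability when all labels have mean $\eta(X)$. The conditional error differs from $t_N(X)$ by $b|q-q'|$. It suffices to show that $b^2|q-q'|^2\le4\Delta$. This is clear if $N=0$ or $b\le4\Delta$.

Otherwise, in both experiments the expected fraction of ones lies on the same side of $1/2$, at a distance of at least $b/4$. Chebyshev's inequality gives $|q-q'|\le4/(Nb^2)$. Coupling the labels one at a time gives $|q-q'|\le N\Delta$. Multiply the two bounds. $\square$

LEMMA 4. *Assume (3), and suppose that there is no claw tree. For every $\mu$ and $\epsilon\in(0,1)$ there is an $M\ge1$ such that, for all large $n$, some Borel set $A_n$ satisfies $\mu(A_n)>1-\epsilon$ and $\kappa_n(A_n)\le M$.*

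PROOF. Suppose not. Then there is an infinite set $J_0$ of integers along which

$$\inf\{\kappa_n(A):\mu(A)>1-\epsilon\}\to\infty. \tag{5}$$

We choose disjoint Borel sets $E_1,E_2,\dots$ and infinite sets $J_0\supset J_1\supset\cdots$. At step $i$, consider the Borel sets $E$, disjoint from $E_1,\dots,E_{i-1}$, with $\liminf_{n\in J_{i-1}}\kappa_n(E)<\infty$. Let $\beta_i$ be the supremum of their measures. Take one of them, $E_i$, with $\mu(E_i)\ge\beta_i/2$, and take $J_i\subset J_{i-1}$ on which $\kappa_n(E_i)$ is bounded. Since the $E_i$ are disjoint, $\beta_i\to0$.

Let $J$ be an infinite set contained in each $J_i$ up to finitely many elements, and put $F=\Omega\setminus\bigcup E_i$. By subadditivity and (5), finite unions of the $E_i$ have measure at most $1-\epsilon$. Thus $\mu(F)\ge\epsilon$. A Borel set $E\subset F$ with $\liminf_{n\in J}\kappa_n(E)<\infty$ was a candidate at every step, so it has measure zero. In other words,

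$$\kappa_n(E)\to\infty\text{ along }J\quad\text{whenever }E\subset F\text{ and }\mu(E)>0. \tag{6}$$

We now build a claw tree from compact subsets of $F$ of positive measure, starting with any such $F_\emptyset$. Suppose level $j-1$ has been built. By (3) and (6), we can choose $n_j\in J$, larger than the previous times, such that $\delta_{n_j}$ is less than the distances between the sets $F_s$ of that level, and $\kappa_{n_j}(F_s)\ge4^j$ for each of them.

Let $y_s$ be a hub for which the claws with $4^j$ petals in $F_s$ have positive measure. The set $Z=\{x\in F_s:y_s\in S_{n_j}(x)\}$ is compact, and one of these claws has all its petals in the support of $\mu|_Z$. Because the graph of $S_{n_j}$ is closed, sufficiently small closed balls $B_i$ about the petals satisfy $S_{n_j}(x)\cap B_l=\emptyset$ for $x\in B_i$, $l\ne i$. Take their diameters below $2^{-j}$ and put $F_{si}=Z\cap B_i$. These sets have positive measure and satisfy (T1)–(T3); for different parents, (T3) follows from the bound on $\delta_{n_j}$. This contradicts the hypothesis. $\square$

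In the opposite direction we put small atoms at the hubs. This device goes back to Preiss (1979) and is also used by Cérou and Guyader (2006) and Pestov (2025). Let $p_j$ be the reciprocal of the number of words of length $j$.

LEMMA 5. *If there is a claw tree, then for every $\epsilon\in(0,1)$ some distribution has $R^*=0$, $P(Y=1)=\epsilon$ and $\limsup L_n\ge1-\epsilon$.*

PROOF. Given levels $j_1<j_2<\cdots$, keep the first $4^l$ letters at level $j_l$ and only the letter 1 at all other levels. This produces a claw tree with times $n_{j_l}$. We may therefore assume that $n_jp_j\ge1$.

Let $\mu_0$ be the law of the point of $C$ determined by independent uniform letters. It has no atoms, and it gives mass $p_j$ to each set of level $j$. Let $H$ be the countable set of hubs, and define

$$\mu_1=\sum_{j\ge1}2^{-j}p_{j-1}\sum_{|s|=j-1}\delta_{y_s},\qquad \mu=(1-\epsilon)\mu_0+\epsilon\mu_1,\qquad Y=1_H(X),$$

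where $\delta_{y_s}$ is the unit mass at $y_s$. Then $R^*=0$ and $P(Y=1)=\epsilon$. Since $p_{j-1}=4^jp_j$, (T2) and (T3) give

$$\mu(S_{n_j}(x)\cap H)\ge\epsilon2^jp_j,\qquad \mu(S_{n_j}(x)\setminus H)\le p_j,\qquad x\in C. \tag{7}$$

Call these masses $a$ and $b$. With $n$ observations, the excess of ones over zeros in this window has mean $n(a-b)$ and variance at most $n(a+b)$. As $j\to\infty$, the excess is therefore positive with probability tending to 1, uniformly over $x\in C$ and $n\ge1/p_j$. But $Y=0$ on $C\setminus H$, a set of measure $1-\epsilon$. $\square$

Call a claw *stable* if it remains a claw, with the same hub, under all sufficiently small displacements of its petals.

LEMMA 6. *Assume (3), and let $G\subset\Omega$ be nonempty. Suppose that for every $m$ and every open $U$ meeting $G$, the set $U\cap G$ contains $m$ petals of a stable claw for $S_n$, for all large $n$. Then there is a claw tree.*

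PROOF. We use closed balls centered in $G$, those of one level being at positive distances from each other. Given level $j-1$, take $n_j$ so large that $\delta_{n_j}$ is below these distances and the interior of each ball contains $4^j$ points of $G$ forming a stable claw. Small closed balls about these points form level $j$. $\square$

**2. Main results.**

THEOREM 1. *Let $\Omega$ be a complete separable metric space, and let the window maps satisfy (3). The following are equivalent.*

(a) *There is no claw tree.*

(b) *For every $\mu$ and $f\in L^1(\mu)$, $T_n(|f-f(x)|)(x)\to0$ in $\mu$-measure.*

(c) *The window estimate satisfies (1) for every distribution of $(X,Y)$.*

*If these conditions fail, the supremum of $\limsup L_n$ over the distributions with $R^*=0$ equals 1.*

PROOF. Assume (a), fix $\epsilon\in(0,1)$ and $t>0$, and take $M$ and $A_n$ from Lemma 4. For a bounded function $\phi$ with Lipschitz constant $\ell$,

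$$T_n(|f-f(x)|)(x)\le T_n|f-\phi|(x)+\ell\delta_n+|f(x)-\phi(x)|.$$

Apply Lemma 2 on $A_n$ with $d\nu=|f-\phi|\,d\mu$. Together with Markov's inequality, this gives

$$\limsup_n\mu\{x:T_n(|f-f(x)|)(x)>3t\}\le\epsilon+(2M+1)\|f-\phi\|_1/t.$$

Such functions $\phi$ are dense in $L^1(\mu)$, so (b) follows.

Given $X=x$ and the indices of the voters, each voter has the law $\mu$ conditioned on $S_n(x)$. Hence $E(\Delta\mid X=x)\le T_n(|\eta-\eta(x)|)(x)$. By bounded convergence and Lemma 3, (b) implies (c).

If (a) fails, Lemma 5 gives the last assertion. For the distribution in that lemma, $t_j(x)=0$ outside $H$ for every $j\ge0$. Thus $Et_N(X)\le\epsilon$, and (1) fails when $\epsilon<1/2$. $\square$

REMARK 1. The sequence $t_j(x)$, $j\ge1$, decreases to $\min\{\eta(x),1-\eta(x)\}$. In the absence of a claw tree, $P(N\ge k)\to1$ therefore implies $\limsup L_n\le Et_k(X)$. So Devroye's distribution-free constants apply to all these estimates.

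Let $\hat L_n$ be the conditional probability of error given the $n$ observations. For regular kernels in $R^d$, an equivalence between weak and exponential convergence was found by Devroye and Krzyżak (1989). For universal consistency, it holds for all our windows.

THEOREM 2. *Under the assumptions of Theorem 1, the following are equivalent.*

(a) *$L_n\to R^*$ for every distribution.*

(b) *There is no claw tree, and*

$$n\mu(S_n(X))\to\infty\quad\text{in probability, for every }\mu. \tag{8}$$

(c) *For every distribution and $\epsilon>0$ there is a $c>0$ such that $P(\hat L_n>R^*+\epsilon)\le e^{-cn}$ for all large $n$.*

PROOF. Clearly (c) implies (a). Under (a), Lemma 5 excludes claw trees. Taking $Y\equiv1$ gives $L_n=E\{1-\mu(S_n(X))\}^n\to0$, which implies (8).

Assume (b), fix $\epsilon\in(0,1)$, and take $M$ and $A_n$ from Lemma 4. Where $\mu(S_n(x))>0$, put

$$V(x)=\frac1{n\mu(S_n(x))}\sum_{i=1}^n(2Y_i-1)1_{S_n(x)}(X_i).$$

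Its mean is $T_n(2\eta-1)(x)$, and its variance is at most $1/\{n\mu(S_n(x))\}$. Call a data set *good* if $V$ is defined and within $\epsilon$ of $2\eta-1$ outside a set of $\mu$-measure at most $\epsilon$. By Theorem 1(b) and (8), the data are good with probability tending to 1. For large $n$, choose a compact family of good data sets with probability at least $1/2$.

Put $\theta=\epsilon^2/(4M)$, and alter at most $\theta n$ observations of a good data set. Let $\nu$ put mass $1/n$ at each old and each new position of an altered observation. Then $\nu(\Omega)\le2\theta$, and $V(x)$ changes by at most $\nu(S_n(x))/\mu(S_n(x))$. By Lemma 2, the part of $A_n$ where the change exceeds $\epsilon$ has measure at most $4M\theta/\epsilon=\epsilon$.

For the altered data, then, $|V-(2\eta-1)|\le2\epsilon$ outside a set of measure at most $3\epsilon$. Where this inequality holds, the vote can differ from the Bayes decision only if $|2\eta-1|\le2\epsilon$. Hence $\hat L_n\le R^*+5\epsilon$.

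Finally, under a product measure, the Hamming distance to a set of probability at least $1/2$ exceeds $\theta n$ with probability at most $2e^{-\theta^2n}$. This follows by applying the bounded difference inequality (McDiarmid, 1989) to both tails of that distance, and it proves (c). $\square$

REMARK 2. Condition (8) says that the number of voters tends to infinity. Unlike the other half of (b), it is stated in terms of measures, but there is a simple geometric test that suffices. Call a Borel set $Q$ a *clique* if, of any two of its points, at least one lies in the window of the other. For $E=\{x\in Q:\mu(S_n(x))\le t\}$,

$$\mu(E)^2\le2\int_E\mu(S_n(x))\,\mu(dx)\le2t\mu(E),$$

so $\mu(E)\le2t$. Thus (8) holds if $\Omega$ is a countable union of Borel sets, each covered by $o(n)$ cliques for $S_n$. For the sphere estimate on a compact space, this is the case whenever $h_n$ tends to zero slowly enough.

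For balls, the criterion can be stated as a covering property. Let $K(A,r)$ be the supremum of the numbers of points of $A$ that lie in one ball $B(y,r)$, $y\in\Omega$, and have mutual distances greater than $r$. The space has *$\sigma$-finite de Groot dimension* if it is a countable union of sets $A$ with $\limsup_{r\to0}K(A,r)<\infty$. The exact condition asks for this only along subsequences, and lets the decomposition depend on the subsequence.

THEOREM 3. *For a complete separable metric space $\Omega$, the following are equivalent.*

(a) *Every sequence of positive radii tending to zero has a subsequence $(r_j)$ such that $\Omega$ is a countable union of sets $A$ with $\limsup_jK(A,r_j)<\infty$.*

(b) *For every Borel probability measure $\mu$ and $f\in L^1(\mu)$, the average of $f$ over $B(x,r)$ tends to $f(x)$ in $\mu$-measure as $r\to0$.*

(c) *The sphere estimate satisfies (1) for every distribution and every $h_n\to0$.*

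(d) *For every distribution, the sphere estimate has $L_n\to R^*$ whenever $h_n\to0$ and $n\mu(B(X,h_n))\to\infty$ in probability.*

PROOF. Suppose that a sphere estimate has a claw tree, and write $\Omega$ as any countable union of sets. By Baire's theorem, one of them, $A$, has $A\cap C$ dense in some $C\cap F_s$. It meets $F_u$ for every extension $u$ of $s$. Hence $K(A,h_{n_j})\ge4^j$ for all large $j$, and (a) fails for the radii $h_{n_j}$. By Theorem 1, then, (a) implies (b) and (c). By Remark 1, (c) implies (d).

Now let (a) fail for a sequence $(r_j)$. Call a set *small along* an infinite set $J$ of indices if it is a countable union of sets $A$ with $\limsup_{j\in J}K(A,r_j)<\infty$. List a countable base $U_1,U_2,\dots$, and let $J_0$ contain all indices. If $U_i$ is small along some infinite subset of $J_{i-1}$, let $J_i$ be that subset and mark $U_i$. Otherwise put $J_i=J_{i-1}$. Let $J$ be infinite and contained in each $J_i$ up to finitely many elements.

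The union $O$ of the marked sets is small along $J$, so $G=\Omega\setminus O$ is nonempty. If $U_i$ meets $G$, then

$$K(U_i\cap G,r_j)\to\infty\quad\text{along }J. \tag{9}$$

Indeed, otherwise $U_i=(U_i\cap O)\cup(U_i\cap G)$ would be small along an infinite subset of $J_{i-1}$, and would have been marked.

For each $l$, use (9) to find a radius below $1/l$ at which each of $U_1,\dots,U_l$ that meets $G$ contains $l$ points of $G$ forming a claw. Only finitely many strict inequalities separate the petals. At a slightly larger radius $h'_l<1/l$, all these claws are therefore stable. By Lemma 6, the balls $B(x,h'_l)$ have a claw tree.

The proof of Lemma 5 now provides a distribution with $R^*=0$ and radii $r'_j\to0$ for which the balls $B(x,r'_j)$ satisfy (7). The averages of $1_H$ over these balls tend to 1 on $C\setminus H$, so (b) fails.

Since $\mu(B(X,r))>0$ almost surely, we can let $j(n)\to\infty$ so slowly that $np_{j(n)}\to\infty$ and $n\mu(B(X,r'_{j(n)}))\to\infty$ in probability. With $h_n=r'_{j(n)}$, the last step in the proof of Lemma 5 gives $\liminf L_n\ge1-\epsilon$. Thus (d) fails, and so does (c). $\square$

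THEOREM 4. *There is a compact subset of Hilbert space that satisfies the conditions of Theorem 3 and does not have $\sigma$-finite de Groot dimension.*

PROOF. The idea is to place large claws everywhere, but never at the same scale in two places. List the finite words in order of nondecreasing length, and put $a_s=10^{-l}$ if $s$ is the $l$th word. Let the vectors $e_s$ be orthonormal. For a finite or infinite word $w$, with initial segments $w|j$, define

$$z_w=\sum_{1\le j\le|w|}a_{w|(j-1)}\,e_{w|j}.$$

Let $\Omega$ consist of all these points, and $\Omega_s$ of those whose words begin with $s$. Each level has finitely many words, so every sequence of words has a subsequence that is constant or converges letter by letter to an infinite word. Hence $\Omega$ is compact. If distinct words $w,w'$ have longest common initial segment $s$, then

$$a_s\le\|z_w-z_{w'}\|<2a_s. \tag{10}$$

Setting $u(z_w,z_{w'})=a_s$ defines an ultrametric on $\Omega$.

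For $s$ of length $j-1$, choose one point from each $\Omega_{si}$. These $4^j$ points are within $1.2a_s$ of $z_s$ and at least $\sqrt2a_s$ apart. In any countable cover of $\Omega$, Baire's theorem on the infinite words gives a member $A$ that meets $\Omega_v$ for all extensions $v$ of some word. For this member, $\limsup_{r\to0}K(A,r)=\infty$. So the de Groot dimension is not $\sigma$-finite.

To verify Theorem 3(a), note that for each $r$ at most one word $s$ has $a_s\le r<2a_s$. Put $E_r=\Omega_s$ for that word, and $E_r=\emptyset$ if there is none. Then $\operatorname{diam}E_r\le2r$.

Let distinct points $x,x'\notin E_r$ lie in one ball of radius $r$ centered in $\Omega$. By (10) and the ultrametric inequality, $u(x,x')=a_s\le r$, where $s$ is their longest common initial segment. This $s$ is not the exceptional word, so $2a_s\le r$ and $\|x-x'\|<r$. We have shown that $K(\Omega\setminus E_r,r)\le1$.

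Given $r_j\to0$, pass to a subsequence along which the sets $E_{r_j}$ are all empty or shrink to a point $z$. In the first case $K(\Omega,r_j)\le1$. In the second, $\{z\}$ and the sets $\{x\in\Omega:\|x-z\|\ge1/i\}$, $i\ge1$, give the required cover. $\square$

**3. Examples.**

*The sphere estimate in $R^d$.* A volume comparison gives $K(R^d,r)\le3^d$, so (1) holds for all distributions and all $h_n\to0$. Write $\mu=f\,dx+\mu_s$ with $\mu_s$ singular, and suppose that $n\operatorname{vol}B(0,h_n)\to c\in(0,\infty)$. By the differentiation theorem for measures, $n\mu(B(x,h_n))$ tends to $cf(x)$ for Lebesgue almost all $x$, and to infinity for $\mu_s$-almost all $x$. Therefore

$$L_n\to\int\sum_{j\ge0}t_j(x)\frac{\{cf(x)\}^je^{-cf(x)}}{j!}\,f(x)\,dx+\int\min(\eta,1-\eta)\,d\mu_s.$$

This is Theorem 3 of Devroye (1981) with no assumption on the distribution.

*Star-shaped windows.* The classical consistency theorems assume that the window contains a ball about its center. The exact condition is weaker.

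THEOREM 5. *Let $W\subset R^d$ be compact, with nonempty interior and $tW\subset W$ for $0\le t\le1$. Let $0<h_n\to0$. The estimate with windows $x+h_nW$ is consistent for every distribution if and only if $W\cup(-W)$ is a neighborhood of the origin and $nh_n^d\to\infty$.*

PROOF. Suppose $W\cup(-W)\supset B(0,c)$ with $c>0$. The petals of a claw are more than $ch_n$ apart and within $O(h_n)$ of the hub. Their number is thus bounded, and there is no claw tree. Every bounded set is covered by $O(h_n^{-d})$ cliques, so $nh_n^d\to\infty$ implies (8), and Theorem 2 applies. Conversely, (8) for the uniform law on a cube implies $nh_n^d\to\infty$.

Suppose that $W\cup(-W)$ is not a neighborhood of the origin, and let $w$ be interior to $W$. Given $m$, choose $v\notin W\cup(-W)$ so small that $w-v,\dots,w-mv$ are interior to $W$. Since $W$ is star-shaped, it contains no nonzero integer multiple of $v$. For every $x$, the points $x+h_nlv$, $1\le l\le m$, thus form a stable claw with hub $x+h_nw$. Now apply Lemmas 6 and 5. $\square$

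For instance, a half-ball anchored at the center of its flat face is universally consistent. A square anchored at a corner is not.

REMARK 3. Take $W=[0,1]$, $X$ uniform on $[0,1]$, and let $g$ be the indicator of $[1-1/n,1]$. When $1/n<h_n<1$, the left side of (2), with an empty average read as 0, is at least

$$(1-e^{-1})\int_{1-h_n}^{1-1/n}\frac{dx}{n(1-x)}=(1-e^{-1})\log(nh_n)\,Eg(X).$$

If $h_n\to0$ and $nh_n\to\infty$, this estimate is universally consistent, yet it violates (2).

*Classes of functions.* Let $\Omega$ be a closed convex subset of a separable Banach space, with infinite-dimensional affine hull. A Hölder ball under the uniform norm is an example. Then the sphere estimate has a claw tree for every sequence $h_n\to0$.

To see this, we use the theorem of Kottman (1975): every infinite-dimensional Banach space contains infinitely many unit vectors at mutual distances greater than 1. Apply it to the closed span of $\Omega-\Omega$. After a small perturbation we obtain $u_i=c_i(a_i-b_i)$, $1\le i\le m$, with $a_i,b_i\in\Omega$, $c_i>0$, $\|u_i\|<1$ and $\|u_i-u_l\|>1$ for $i\ne l$. For $x\in\Omega$ and small $\theta>0$, put $y=(1-\theta)x+\theta m^{-1}\sum b_i$. For all small $h$, the points $y+hu_i$ lie in $\Omega$ and form a stable claw for the balls of radius $h$. Lemma 6 applies with $G=\Omega$.

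*The $k$-nearest neighbor estimate.* Lemma 2 also handles neighbors ranked by a dissimilarity that is neither symmetric nor subject to the triangle inequality. Let $D:\Omega^2\to[0,\infty)$ be continuous, with $D(x,x)=0$ and

$$\sup\{\rho(x,y):D(x,y)\le r\}\to0\quad\text{as }r\to0. \tag{11}$$

The voters are the $k$ observations with the smallest values of $D(X,X_i)$, ties being resolved by index. Points $x_1,\dots,x_m$ form a *$D$-claw at scale $\sigma$* if there is a $y$ with $D(x_i,y)<\sigma$ and $D(x_i,y)<D(x_i,x_l)$ for all $i$ and all $l\ne i$. Call a set *thin* if, at some scale $\sigma>0$, the $D$-claws in it have bounded size. When $D$ is a metric, the condition below is $\sigma$-finite Nagata dimension, and its necessity is due to Pestov (2025).

THEOREM 6. *Let $\Omega$ be a complete separable metric space, let $D$ be as above, and fix $k\ge1$. Then $L_n\to Et_k(X)$ for every distribution if and only if $\Omega$ is a countable union of thin sets.*

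PROOF. Let $A$ be thin, with at most $m$ points in any $D$-claw at scale $\sigma$. By continuity of $D$ we may take $A$ closed. For $0\le g\le1$, let $g^*(x)$ be the supremum of the $\mu$-averages of $g$ over the sets $\{y:D(x,y)\le r\}$, with $r\in(0,\sigma)$ rational. Where $g^*(x)>t$, let $S(x)$ be the first of these sets, in a fixed enumeration, with average above $t$. Elsewhere let $S(x)=\{x\}$. Claws for $S$ in $A\cap\{g^*>t\}$ are $D$-claws at scale $\sigma$, so Lemma 2 gives

$$\mu\{x\in A:g^*(x)>t\}\le2m\,Eg(X)/t. \tag{12}$$

Fix $x$ in the support of $\mu$. Decreasing $D(x,X_i)$ cannot remove $i$ from the voters. Hence the expected average of $g$ over the voters equals $\int g(y)w_n(D(x,y))\,\mu(dy)$, where $w_n\ge0$ is nonincreasing and $\int w_n(D(x,y))\,\mu(dy)=1$. On $[0,\sigma)$, the function $w_n$ is a mixture of indicators of initial intervals. These are monotone limits of intervals $[0,r]$ with rational $r\in(0,\sigma)$. So the part of the integral with $D<\sigma$ is at most $g^*(x)$. The other part tends to zero, because the $k$th smallest $D(x,X_i)$ tends to zero almost surely.

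Take $g=|\eta-\phi|$, with $\phi$ Lipschitz and $0\le\phi\le1$. By (11),

$$\limsup_nE(\Delta\mid X=x)\le g^*(x)+g(x).$$

Since $Eg(X)$ can be arbitrarily small, (12) shows that this upper limit vanishes almost everywhere on $A$. If countably many thin sets cover $\Omega$, then $E\Delta\to0$, and Lemma 3 gives the limit.

Conversely, suppose there is no such cover. Remove from $\Omega$ all basic open sets that are countable unions of thin sets. The remainder $G$ is nonempty, and none of its nonempty relatively open subsets is thin. Each of them thus contains $D$-claws of every size at every scale.

Give a point $x_i$ of such a claw a radius $r_i$ strictly between $D(x_i,y)$ and $\min\{\sigma,\min_{l\ne i}D(x_i,x_l)\}$. For $x$ near $x_i$, use the window $\{z:D(x,z)\le r_i\}$. The claw is stable by continuity, and (11) makes these windows as small as we wish. The construction in Lemma 6 then yields (T1)–(T3), with these windows in place of $S_{n_j}(x)$. The distribution defined in Lemma 5 satisfies (7) for them.

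Take $n=\lceil2^{-j/2}/p_j\rceil$. For $x\in C$, with probability tending to 1, the window of level $j$ contains at least $k$ observations labeled 1 and none labeled 0. Hence $\limsup L_n\ge1-\epsilon$, whereas $Et_k(X)=0$. $\square$
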